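# On the Learnability of Markov Decision Processes with Monotone or Regenerating Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract— We study episodic Markov Decision Processes (MDPs) whose rewards are modulated by a hidden Markov chain that is independent of the observable dynamics. The optimal policy depends on the history of rewards, and the hidden chain need not be identifiable. For any fixed number of hidden states, we prove that an $\varepsilon$-optimal policy can be learned from a number of episodes polynomial in the horizon, in $1/\varepsilon$, and in the numbers of observable states, actions and reward values. We require the hidden transition matrix to be either monotone with determinant bounded away from zero, or regenerating with probability at least a constant times its negative log-determinant. This covers all birth–death chains with holding probabilities at least $2/3$, whatever their mixing time and the number of switches per episode. No rank or separation condition is placed on the rewards. We also show that polynomial learning fails if we drop the independence, the determinant condition, or the structure of the chain. The guarantee is statistical: the algorithm is not shown to be computationally efficient.**

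## I. Introduction

Reinforcement learning is often used in systems that are exposed to an environment they can neither see nor influence. A transmitter does not observe the state of its channel, and a host center does not observe its demand. Amiri and Magnússon [1] modeled this by a hidden Markov chain that is independent of the observable state and acts only through the rewards. They proved that Temporal Difference (TD) learning converges to the value function of the averaged reward, and left decision-making as the next question. Their later work [2] treats policies that use only the observable state, and points out that the hidden chain is not identifiable in general.

Such policies can be far from optimal. Suppose that a symmetric hidden bit flips with a small probability $p$, and that the agent is paid for guessing it. A policy that ignores the rewards earns $1/2$ per step, while changing the guess after each failure earns $1-p$. The question is therefore whether the best *history-dependent* policy can be learned even though the hidden chain cannot.

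General partially observable problems require exponentially many episodes [3]. Most positive results assume that the observations reveal the hidden state through a well-conditioned matrix [4]–[6]. Finite-window methods [7] assume filter stability instead, but their tables grow exponentially with the window length, which is large when the chain is slow. The closest work is that of Kwon, Efroni, Caramanis and Mannor [8]. They obtain polynomial sample complexity for any fixed number of hidden states, with no condition on the rewards, and they show that the degree must grow with that number. The result was extended in [9] to hidden states that also affect the transitions. In both papers, the hidden state *never changes* during an episode.

The key contribution of this paper is to let the hidden state move. For a fixed number of hidden states, we prove polynomial sample complexity for monotone chains and for regenerating chains, each under a determinant condition (Assumption 2). The bound is uniform in the switching speed. It rests on a structural theorem: for these chains, the joint laws of boundedly many rewards determine the law of a whole episode under every policy, with polynomial stability. Three lower bounds complement the result. In particular, a birth–death chain of any fixed size with holding probabilities at least $2/3$ is polynomially learnable, whereas six independent two-state chains are not. For a static hidden state, the exponents in [8], [9] are much smaller than ours.

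The proof draws on several earlier ideas. Products of matrices with invertible constant terms are known to be determined by their terms of small support [10]. We need a robust version that survives several widely separated time scales, where invertibility is effectively lost. To pass between scales, we use the principle that a matrix with a banded inverse is determined by its band [11]. Our martingale argument for the merging of filters is related to [12], [13], and the exploration steps follow [8], [14].

The paper is organized as follows. Section II collects the background. Section III presents the model and two examples. Section IV states the algorithm and the main results, which are proved in Sections V and VI. Section VII concludes.

### A. Notation

Matrices are bold and act on row vectors from the right. Unless stated otherwise, $\|\cdot\|$ is the maximum absolute row sum. We write $\mathbf e_h$ for a coordinate row, $\mathbf 1$ for the all-ones column, and $\|\cdot\|_{\rm TV}$ for total variation. The letter $C$ denotes constants that depend only on the parameters $M$ and $\kappa$ of Section III. Its value may change from line to line.

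## II. Preliminaries

### A. Markov Chains

We use two classical facts [15], [16].

**Proposition 1:** The eigenvalues of modulus one of an $M\times M$ stochastic matrix are semisimple roots of unity of order at most $M$.

If a stochastic matrix $\mathbf E$ is idempotent, then there are disjoint *classes* $\mathcal C_c$ and probability rows $\nu_c$ with support $\mathcal C_c$ such that every row of $\mathbf E$ is a mixture of the $\nu_c$, and the rows indexed by $\mathcal C_c$ equal $\nu_c$.

### B. Monotone Matrices

We call a nonnegative matrix *monotone* if all its $2\times2$ minors are nonnegative. This is total positivity of order two, a standard structural condition in partially observed control [17]. Nonnegative diagonal matrices are monotone. By the Cauchy–Binet formula, so are products of monotone matrices.

**Proposition 2:** Let $f$ and $f'$ be nonzero rows $h<h'$ of a monotone matrix, normalized to be distributions on $\{1,\dots,M\}$. Then
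$$\|f-f'\|_1\le 2\big(\mathrm{mean}(f')-\mathrm{mean}(f)\big).$$

*Proof:* Summing the minors over columns $j\le k<j'$ shows that the distribution functions satisfy $F(k)\ge F'(k)$. Hence $\|f-f'\|_1\le2\sum_k(F(k)-F'(k))$, and this sum is the difference of the means. ■

### C. Almost Invariant Subspaces

Let $\mathcal S$ be a subspace of a finite-dimensional Euclidean space. For an operator $\mathbf X$, define
$$\mathrm{leak}(\mathbf X)=\max\{\mathrm{dist}(y\mathbf X,\mathcal S): y\in\mathcal S,\ \|y\|_2\le1\}.$$

**Proposition 3:** If $\|\mathbf X^{-1}\|_2\le K$, then $\mathrm{leak}(\mathbf X^{-1})\le2K^2\,\mathrm{leak}(\mathbf X)$.

*Proof:* Put $e=\mathrm{leak}(\mathbf X)$. The claim is trivial if $e>1/(2K)$. Otherwise, subtract an operator of norm $e$ to obtain $\mathbf X'$ with $\mathcal S\mathbf X'\subseteq\mathcal S$. Then $\mathbf X'$ is invertible, its inverse preserves $\mathcal S$, and $\|\mathbf X'^{-1}-\mathbf X^{-1}\|_2\le2K^2e$. ■

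## III. Markov Decision Process with Hidden States

The sets of observable states $\mathcal O$, actions $\mathcal A$ and rewards $\mathcal R\subset[0,1]$ are finite. The hidden states are $\{1,\dots,M\}$. An episode has $T$ steps. It starts from a fixed $O_0$ and a fresh hidden state $H_0\sim\mu$.

**Assumption 1:** Given the past and the action $A_k$, the following are drawn independently:
$$R_k\sim q(\cdot|O_k,A_k,H_k),\qquad O_{k+1}\sim p_{\rm O}(\cdot|O_k,A_k),\qquad H_{k+1}\sim\mathbf P(H_k,\cdot).$$

This is the structure of [1], with actions and random rewards added. A policy $\pi$ may use all earlier observable states, actions and rewards. Its value is $\mathbb E\sum_{k<T}R_k$. We call $\theta=(\mu,\mathbf P,q)$ the *hidden model*. Both $\theta$ and $p_{\rm O}$ are unknown.

The *regeneration probability* of the hidden chain is
$$\omega(\mathbf P)=\sum_{h'}\min_h\mathbf P(h,h').$$
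It is the largest probability with which a step can be realized as a fresh draw from a fixed distribution.

**Assumption 2:** For a given $\kappa\ge1$, at least one of the following holds:

a) $\mathbf P$ is monotone and $|\det\mathbf P|\ge e^{-\kappa}$.

b) $|\det\mathbf P|\ge e^{-\kappa\,\omega(\mathbf P)}$.

Neither irreducibility nor a bound on the mixing time is required. The static case $\mathbf P=\mathbf I$ satisfies a). Every nonsingular stochastic matrix with a positive column satisfies b) for some $\kappa$, and hence so does almost every stochastic matrix.

### A. Example I: Communication Over a Fading Channel

In the finite-state Markov channel [18], the noise moves between adjacent levels, so $\mathbf P$ is tridiagonal. Suppose that $\mathbf P(h,h)\ge2/3$ for all $h$. The only minors that could be negative are the adjacent principal ones, and these are at least $4/9-1/9$. By Gershgorin's theorem, $|\det\mathbf P|\ge3^{-M}$. Thus a) holds with $\kappa=M\log3$, even if the transition probabilities differ by many orders of magnitude.

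### B. Example II: Resource Allocation Under Changing Demand

A number of clients that changes by single arrivals and departures is again a birth–death chain. Demand may instead be redrawn at random times, so that
$$\mathbf P=(1-p)\mathbf I+p\,\mathbf 1\nu,\qquad p\le1/2.$$
Then $\omega(\mathbf P)\ge p$ and $\det\mathbf P=(1-p)^{M-1}$. Thus b) holds with $\kappa=2M$, for every such $p$ and every distribution $\nu$.

## IV. Algorithm and Main Results

Set $d=2(4M^2+3)^{2M}$. A *schedule* $\xi$ is a list of at most $d$ triples $(k_i,o_i,a_i)$ with increasing times $k_i<T$. For rewards $r=(r_i)$, define the moment
$$m_\theta(\xi,r)=\mathbb E\prod_i q(r_i|o_i,a_i,H_{k_i}).$$
Given an observable transition kernel, let $\rho_\xi$ be the largest probability with which a policy achieves $(O_{k_i},A_{k_i})=(o_i,a_i)$ for all $i$.

By Assumption 1, a policy that uses rewards can be simulated by a randomized policy of the observable MDP. Hence, by dynamic programming, $\rho_\xi$ is attained by a time-dependent Markov policy that ignores rewards.

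The algorithm has an accuracy parameter $\zeta$.

1. **Estimate the observable dynamics.** Call $(o,a)$ *known* after $n_1$ visits. Let $\hat p_{\rm O}$ be the empirical kernel of these visits on known pairs, and arbitrary elsewhere. While some policy takes an unknown pair with probability above $\zeta/2$ under $\hat p_{\rm O}$, run it for one episode.
2. **Measure the moments.** For each $\xi$, compute $\rho_\xi$ under $\hat p_{\rm O}$ and run the corresponding Markov policy $n_2$ times. Let $\hat m(\xi,r)$ be the fraction of runs that meet $\xi$ and receive the rewards $r$ there.
3. **Fit and plan.** Choose any $\hat\theta$ that satisfies Assumption 2 and $|\rho_\xi m_{\hat\theta}(\xi,r)-\hat m(\xi,r)|\le2\zeta$ for all $\xi,r$. Return an optimal policy for $(\hat p_{\rm O},\hat\theta)$.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold, with $M$ and $\kappa$ known. For $\varepsilon,\delta\in(0,1/2]$, the parameters $\zeta,n_1,n_2$ can be chosen so that, with probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal history-dependent policy after at most
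$$\left(\frac{T|\mathcal O||\mathcal A||\mathcal R|}{\varepsilon}\right)^{C}\log\frac1\delta$$
episodes, where $C=C(M,\kappa)$.

*Proof:* See Section V-A. ■

In both examples above, the exponent depends on $M$ alone. It is obtained by compactness, and we do not give an explicit value. The fitted model may be far from the true one. The next theorem shows that it nevertheless predicts the outcome of every policy.

**Theorem 2:** Let $\theta$ and $\theta'$ have $M$ hidden states and satisfy Assumptions 1 and 2, with a common observable kernel. For every policy $\pi$ and every $\eta\in(0,1/2]$, the laws of the observed episode satisfy
$$\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_{\rm TV}\le\eta+\left(\frac{T|\mathcal R|}{\eta}\right)^{C}\sum_{\xi,r}\rho_\xi\,|m_\theta(\xi,r)-m_{\theta'}(\xi,r)|. \tag{1}$$

*Proof:* See Sections V-B to V-F. ■

**Theorem 3:** There are families of instances on which any algorithm that returns an $\varepsilon$-optimal policy with probability $3/4$ needs the following numbers of episodes. In each family, $|\mathcal O|\le T+2$ and $|\mathcal R|\le33$.

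a) *Without monotonicity or regeneration:* $2^{\Omega(T^{1/5})}$ episodes, for $|\mathcal A|=2$ and $\varepsilon=1/10$. Assumption 1 holds, $\det\mathbf P\ge1/2$, and the hidden chain consists of six independent, identical, symmetric two-state chains.

b) *Without the determinant condition:* $2^{\Omega(T^2)}$ episodes, although $|\mathcal A|$ and $1/\varepsilon$ are $2^{O(T)}$. Assumption 1 holds, and $\mathbf P$ is a fixed positive monotone matrix with $M=8$.

c) *Without independence:* the same bound as in b), for a fixed matrix with $M=16$ that satisfies both parts of Assumption 2, when $O_{k+1}$ may depend on $H_k$.

*Proof:* See Section VI. ■

Part c) contrasts with the static case, where independence is not needed [9].

## V. Proofs of Theorems 1 and 2

### A. Theorem 2 Implies Theorem 1

Take $n_1=O\big((T/\zeta)^2(|\mathcal O|+\log(|\mathcal O||\mathcal A|/\delta))\big)$. With probability $1-\delta/3$, every known pair is estimated within $\zeta/(8T)$ in total variation.

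By coupling the two kernels, each episode of Step 1 then visits an unknown pair with probability at least $\zeta/4$. Except with further probability $\delta/3$, the step ends within $O((n_1|\mathcal O||\mathcal A|+\log(1/\delta))/\zeta)$ episodes. At that point, the same coupling shows that replacing $p_{\rm O}$ by $\hat p_{\rm O}$ changes the law of an episode by at most $\zeta$, under every policy.

There are at most $N=(2T|\mathcal O||\mathcal A||\mathcal R|)^d$ pairs $(\xi,r)$. The policies in Step 2 ignore rewards, so their paths are independent of the hidden chain. With $n_2=O(\zeta^{-2}\log(N/\delta))$, Hoeffding's inequality shows that $\theta$ is feasible in Step 3, except with probability $\delta/3$.

The sum in (1), for $\theta$ and $\hat\theta$ under $\hat p_{\rm O}$, is therefore at most $4N\zeta$. Take $\eta=\varepsilon/(8T)$ and $\zeta=\eta(T|\mathcal R|/\eta)^{-C}/(4N)$. The true and fitted laws then differ by at most $3\eta$ under every policy. The returned policy loses at most $6\eta T\le\varepsilon$. ■

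### B. Matrix Form of an Episode

Fix $\theta,\theta'$ and $\pi$. Let $\mathbf Q=\mathbf P\oplus\mathbf P'$, and associate with step $k$ the matrix
$$\mathbf B_k=\mathrm{Diag}\big(q(R_k|O_k,A_k,\cdot),\,q'(R_k|O_k,A_k,\cdot)\big)\,\mathbf Q.$$
For a time interval $J$, let $\mathbf B_J$ be the ordered product of these matrices. For $I\subseteq J$, let $\mathbf B_J^I$ be the same product with $\mathbf B_k$ replaced by $\mathbf Q$ for $k\notin I$.

Given the history before $J$, each continuation $\tau$ through $J$ has a weight $w(\tau)$, the product of its policy probabilities and observable transition probabilities. Summing from the last step backwards gives
$$\sum_\tau w(\tau)\mathbf B_J=\mathbf Q^{|J|}. \tag{2}$$
For a matrix $\mathbf X$ that depends on the history and the continuation, define
$$[\![\mathbf X]\!]=\sup_{\text{history}}\max_h\sum_\tau w(\tau)\|\mathbf e_h\mathbf X\|_1 .$$
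This norm is submultiplicative over consecutive intervals, and $[\![\mathbf B_J]\!]=1$.

Let $x=(\mu,\mu')/2$, and let $s$ be the column with $M$ entries $1$ followed by $M$ entries $-1$. Put
$$p_k=x\mathbf B_{[0,k)}\mathbf 1,\qquad \mathbf W_{[k,l)}=(p_k/p_l)\,\mathbf B_{[k,l)}.$$
Under the mixture $(\mathbb P^\pi_\theta+\mathbb P^\pi_{\theta'})/2$, a continuation through $[k,l)$ has conditional probability $w(\tau)p_l/p_k$. Hence, with expectations under this mixture,
$$\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_{\rm TV}=\mathbb E|x\mathbf W_{[0,T)}s|,\qquad \mathbb E\|(p_k/p_l)\mathbf X\|\le2M[\![\mathbf X]\!]. \tag{3}$$

If $(\xi,r)$ records the episode at the times in $I$, then
$$x\mathbf B^I_{[0,T)}s=\tfrac12\big(m_\theta(\xi,r)-m_{\theta'}(\xi,r)\big). \tag{4}$$
Our goal is therefore to approximate $\mathbf W_{[0,T)}$ by a combination of the $\mathbf B^I_{[0,T)}$ with $|I|\le d$ and polynomial coefficients.

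### C. Stabilizing Gains

The first lemma shows that scalar feedback through the slow modes of $\mathbf Q$ makes the products contract. It is the only place where monotonicity or regeneration is used.

**Lemma 1:** Let $\mathbf E$ be a stochastic idempotent with two diagonal blocks of size $M$. There are $r_{\mathbf E}>0$, $\Lambda$, and integers $L,G$, depending only on $\mathbf E$ and $\kappa$, with the following property.

Suppose that $\|\mathbf Q^b-\mathbf E\|<r_{\mathbf E}$. Let $\boldsymbol\Pi$ be the spectral projection of $\mathbf Q$ for the eigenvalues with $|\lambda|^b>1/2$. Then $\|\boldsymbol\Pi\|\le2$ and $\|\mathbf Q^b(\mathbf I-\boldsymbol\Pi)\|\le1/2$. Moreover, for consecutive intervals $J_1,\dots,J_G$ of length $Lb$, there are gains $\alpha_i\in[0,\Lambda]$, determined by the episode up to the end of $J_G$, such that
$$\Big[\!\!\Big[\prod_{i=1}^G(\mathbf I-\alpha_i\boldsymbol\Pi)\mathbf B_{J_i}\Big]\!\!\Big]\le\frac14. \tag{5}$$

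*Proof:* We write $o(1)$ for quantities that tend to zero with $\|\mathbf Q^b-\mathbf E\|$ when $\mathbf E$ and $L$ are fixed. These limits are uniform in the models, $b$, the policy and the history. Constants $C_{\mathbf E}$ do not depend on $L$.

Continuity of spectral projections gives $\boldsymbol\Pi=\mathbf E+o(1)$, which proves the first two bounds.

Let $\mathbf D_c$ be the coordinate projection on the class $\mathcal C_c$ of $\mathbf E$. Let $1/\Lambda$ be the smallest positive entry of the $\nu_c$. The product $\mathbf B$ over an interval of length $Lb$ is nonnegative, so (2) gives
$$[\![\mathbf B(\mathbf I-\textstyle\sum_c\mathbf D_c)]\!]=o(1),\qquad[\![\mathbf D_c\mathbf B(\mathbf I-\mathbf D_c)]\!]=o(1). \tag{6}$$

*Step 1: Within a class, $\mathbf B$ is nearly of rank one.* Fix a class, which belongs to one of the two models. Start that model's hidden chain from $\nu_c$ at the beginning of the interval, which we call time $0$. Let $\mathcal F_t$ contain the observations available at the start of step $t$, and let $g_t$ be the posterior of $H_0$.

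Since $g_t$ is a martingale, some $i\le L$ satisfies $\mathbb E\|g_{ib}-g_{(i-1)b}\|_2^2\le1/L$. Put $t_0=(i-1)b$ and $t_1=ib$. Doob's inequality gives
$$\mathbb E\max_{t_0\le t\le t_1}\|g_t-g_{t_1}\|_1\le3\sqrt{M/L}. \tag{7}$$
Let $f$ be the law of $H_{t_1}$ given $\mathcal F_{t_1}$, and let $f^h$ be its law given also $H_0=h$. We claim that
$$\Delta:=\mathbb E\sum_hg_{t_1}(h)\|f^h-f\|_1\le C/\sqrt L+o(1). \tag{8}$$

Under Assumption 2a), the $f^h$ are normalized rows of a monotone matrix. Since $f$ is their $g_{t_1}$-mixture, Proposition 2 yields
$$\Delta\le4\,\mathbb E\,\mathrm{Cov}(H_0,H_{t_1}|\mathcal F_{t_1})=4\,\mathbb E\big[(H_0-\mathbb E[H_0|\mathcal F_{t_1}])H_{t_1}\big].$$
By (7), replacing $\mathcal F_{t_1}$ by $\mathcal F_{t_0}$ in the last expression costs $C/\sqrt L$. As the hidden chain is autonomous, we may then replace $H_{t_1}$ by the mean of $\mathbf P^b(H_{t_0},\cdot)$. With probability $1-o(1)$, this mean is within $o(1)$ of the constant $\mathrm{mean}(\nu_c)$. The other factor is bounded and centered, so (8) follows.

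Under Assumption 2b), the claim is trivial for a class with one state. Otherwise, the block of $\mathbf E$ has two equal rows, so
$$(1-\omega(\mathbf P))^b\le|\det\mathbf P^b|^{1/\kappa}=o(1).$$
Realize each step of the chain as a fresh draw with probability $\omega(\mathbf P)$, using independent coins. Let $\sigma$ be the last time in $(t_0,t_1]$ at which this happens. It exists with probability $1-o(1)$.

Given $\sigma=t$ and $\mathcal F_t$, the state $H_0$ has law $g_t$ and is independent of the later observations and of $H_{t_1}$. Now
$$\Delta=\sum_h\mathbb E\big[(1\{H_0=h\}-g_{t_1}(h))\,\mathrm{sign}(f^h-f)(H_{t_1})\big].$$
On the event that $\sigma$ exists, we may therefore replace the indicator by $g_\sigma(h)$. Then (7) proves (8).

By (8), the product up to $t_1$, restricted to the rows in $\mathcal C_c$, is within $\Lambda\Delta$ of a nonnegative matrix of rank at most one. Multiply by the rest of the interval and use (6). We obtain
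$$[\![\mathbf D_c\mathbf B-uv]\!]\le C_{\mathbf E}/\sqrt L+o(1), \tag{9}$$
where the column $u\ge0$ and the probability row $v$ are supported on $\mathcal C_c$.

*Step 2: One gain removes one class.* Take two consecutive intervals, with products $\mathbf B,\mathbf B'$ and approximations $uv,u'v'$ for the class $c$. Set
$$\alpha=\frac{vu'}{\nu_cu'}\in[0,\Lambda],\qquad\mathbf N_c=\mathbf B(\mathbf I-\alpha\boldsymbol\Pi)\mathbf B',$$
with $\alpha=0$ if $u'=0$. Since $v\mathbf E=\nu_c$, we have $v(\mathbf I-\alpha\mathbf E)u'=0$. By (6), (9) and $\alpha\le\Lambda$, for every class $c'$,
$$[\![\mathbf N_c]\!]\le1+2\Lambda,\qquad[\![\mathbf D_c\mathbf N_c]\!]\le\frac{C_{\mathbf E}}{\sqrt L}+o(1),\qquad[\![\mathbf D_{c'}\mathbf N_c(\mathbf I-\mathbf D_{c'})]\!]=o(1).$$

Use one initial interval, followed by one such pair for each class, and set all other gains to zero. Up to $o(1)$, the initial interval moves all mass into the classes. The mass in a class then stays there until the pair for that class removes it. The left side of (5) is thus at most $C_{\mathbf E}/\sqrt L+o(1)$. Choose $L$ first and $r_{\mathbf E}$ second. ■

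### D. Time Scales

**Lemma 2:** There are $n\le2M$, lengths $b_0=1,b_1,\dots,b_n=T$, and spectral projections $\boldsymbol\Pi_0=\mathbf I,\dots,\boldsymbol\Pi_{n-1}$ of $\mathbf Q$ such that:

a) on the range of $\boldsymbol\Pi_j$, the inverse of $\mathbf Q^t$ has norm at most $C^{1+t/b_{j+1}}$;

b) for $1\le j<n$, Lemma 1 applies with interval length $b_j$, projection $\boldsymbol\Pi_j$, and $G,\Lambda\le C$.

*Proof:* The idempotents in Lemma 1 form a compact set. Cover it by finitely many of the open balls of that lemma, and let $\mathcal U$ be their union.

There is $\beta\in(0,1/2)$ such that $\mathbf X^{M!}\in\mathcal U$ for every stochastic $\mathbf X$ of this block form with no eigenvalue modulus in $(\beta,1-\beta)$. Otherwise, a limit of counterexamples would have all moduli in $\{0,1\}$. By Proposition 1, its $M!$-th power would be idempotent, contradicting the openness of $\mathcal U$.

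Call a power of two $t$ *good* if $\mathbf Q^t$ has no eigenvalue modulus in $(\beta,1-\beta)$. Each eigenvalue excludes at most $C$ powers of two, so all but $C$ of them are good.

Given $\boldsymbol\Pi_j$, let $\lambda$ be the smallest eigenvalue modulus on its range. Both parts of Assumption 2 give $\lambda\ge e^{-\kappa}$. If $\lambda=1$, set $b_{j+1}=T$ and stop.

Otherwise, take the smallest good $t$ with $\lambda^t\le\beta$. The smallest power of two $t'$ with this inequality has $\lambda^{t'}\ge\min(\beta^2,e^{-\kappa})$, and $t\le Ct'$. Apply Lemma 1 with $b=M!\,t$, and set $b_{j+1}=\min(Lb,T)$. Then $\lambda^{b_{j+1}}\ge1/C$. Stop if $b_{j+1}=T$. If not, let $\boldsymbol\Pi_{j+1}$ be the projection of that lemma, which has smaller rank than $\boldsymbol\Pi_j$.

For a), the restriction of any power $\mathbf Q^t$ has bounded norm and determinant of modulus at least $\lambda^{2Mt}$. Cramer's rule gives the bound. ■

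At level $j<n$, cut the episode into *blocks* of length $b_j$, ignoring a final incomplete block. With the level understood, write $\mathbf W_i$ for the normalized product over block $i$, and put
$$\widetilde{\mathbf W}_i=(\mathbf I-\alpha_i\boldsymbol\Pi_j)\mathbf W_i,\qquad\mathbf W_{i,l}=\mathbf W_i\cdots\mathbf W_{l-1},\qquad\widetilde{\mathbf W}_{i,l}=\widetilde{\mathbf W}_i\cdots\widetilde{\mathbf W}_{l-1}.$$
At level $0$ we take $\alpha_i=1$, so that $\widetilde{\mathbf W}_i=0$. At the other levels we take the gains of Lemma 1 on successive groups of $G$ blocks, and zero on an incomplete group.

**Lemma 3:** For some $K_0=(T|\mathcal R|/\eta)^C$, with probability at least $1-\eta/2$ under the mixture,
$$p_k/p_{k+1}\le K_0,\qquad\|\mathbf W_J\|\le K_0,\qquad\|\widetilde{\mathbf W}_{i,l}\|\le K_0\,2^{-(l-i)/C} \tag{10}$$
for all times $k$, intervals $J$, levels, and $i\le l$.

*Proof:* The ratio $p_{k+1}/p_k$ is the conditional probability of the reward received. Hence $\mathbb E[p_k/p_{k+1}]\le|\mathcal R|$.

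By (3), $\mathbb E\|\mathbf W_J\|\le2M$. By (3) and (5), a modified product over $z$ whole groups has expected norm at most $2M4^{-z}$. Apply Markov's inequality and a union bound over the $O(MT^2)$ choices. The partial groups at the two ends contribute at most $2G$ further factors, each polynomially bounded. ■

### E. Sparse Representation

Call a matrix *$(d,\Lambda)$-sparse on $J$* if it equals $\sum_{|I|\le d}c_I\mathbf B_J^I$ with $\sum_I|c_I|\le\Lambda$. We call $d$ its *order* and $\Lambda$ its *cost*. Under products over consecutive intervals, orders add and costs multiply. Put $d_j=2(4M^2+3)^j$.

**Lemma 4:** Fix an episode that satisfies (10). Let $1\le j\le n$, $K\ge K_0$ and $|J|\le b_j\log K$. Then $\mathbf W_J$ is within $1/K$ of a $(d_j,K^C)$-sparse matrix on $J$.

*Proof:* We prove the claim for $j+1$, assuming it for $j$ when $j\ge1$. We work at level $j$ and write $b=b_j$ and $\boldsymbol\Pi=\boldsymbol\Pi_j$. Regard the $2M\times2M$ matrices as a Euclidean space $\mathcal V$ with the Frobenius norm, on which matrices act by right multiplication. Changing norms costs a factor $C$. We may assume $T\le K$.

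*Parameters.* Let $\epsilon_1=K^{-c_1}$ and $\epsilon_2=K^{-c_2}$, where $c_2\ge c_1$ are constants chosen at the end. Below, exponents written as $C$ do not depend on $c_1,c_2$, while those written as $O(1)$ may.

By (10) and Lemma 1, there is $m=O(\log K)$ such that
$$\|\widetilde{\mathbf W}_{i,l}\|\le\epsilon_2\quad(l-i\ge m),\qquad\|\mathbf Q^t(\mathbf I-\boldsymbol\Pi)\|\le\epsilon_2\quad(t\ge mb). \tag{11}$$
Call an interval *short* if its length is at most $2mb$. Its normalized product is within $\epsilon_2$ of a $(d_j,K^{O(1)})$-sparse matrix. For $j\ge1$, this is the induction hypothesis applied to a power of $K$. For $j=0$, we take $m=1$ and use the first bound in (10).

Remove the incomplete blocks at the ends of $J$, which are short, and number the remaining block boundaries $0,\dots,i_*$. Call $\mathbf X\in\mathcal V$ *available at $i$* if it is within $\epsilon_2(K/\epsilon_1)^C$ of a sparse matrix of cost $K^{O(1)}$ on the first $i$ blocks. Availability is preserved, with larger constants, by:

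- linear combinations with total coefficient at most $(K/\epsilon_1)^C$;
- moving forward in time by multiplying by the corresponding power of $\mathbf Q$;
- moving a matrix of norm at most $K^C$ forward by the normalized product over a short interval.

Only the last operation raises the order, and it does so by $d_j$. These operations will be nested a bounded number of times.

*Phases.* A phase starts at a boundary $i_0$ with the following data:

- a matrix $\mathbf X$, available at $i_0$, with $\|\mathbf X-\mathbf W_{0,i_0}\|\le K^C\epsilon_1$;
- generators $\mathbf V_1,\mathbf V_2,\dots$ of norm at most $K^C$, where $\mathbf V_a$ is available at some $t_a\le i_0$.

They define the subspaces
$$\mathcal S_i=\mathrm{span}_a\{\mathbf V_a\boldsymbol\Pi\mathbf Q^{b(i-t_a)}\}.$$
A generator $\mathbf V$ is added only when $\mathbf V\boldsymbol\Pi$ is at distance more than $\epsilon_1$ from the current subspace. Initially $i_0=0$, $\mathbf X=\mathbf I$, and there are no generators.

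By Lemma 2a), each spanning element of $\mathcal S_i$ is at distance at least $\epsilon_1K^{-C}$ from the span of the earlier ones. Hence there are at most $4M^2$ generators, and a unit element of $\mathcal S_i$ has coefficients at most $(K/\epsilon_1)^C$. For $i\ge i_0+m$, deleting $\boldsymbol\Pi$ from a spanning element changes it by at most $K^C\epsilon_2$, by (11). Consequently,
$$\text{for }i\ge i_0+m,\text{ every }\mathbf Y\in\mathcal S_i\text{ of norm at most }K^C\text{ is available at }i. \tag{12}$$

Put $\mathbf X_i=\mathbf X\mathbf W_{i_0,i}$ and $\mathbf Z_i=\mathbf X_i\boldsymbol\Pi$. The phase ends at the first $i_1>i_0$ at which one of the following occurs.

(i) $i_1\le i_0+2m$ and $\mathrm{dist}(\mathbf Z_{i_1},\mathcal S_{i_1})>\epsilon_1$. The new generator is $\mathbf X_{i_1}$.

(ii) For some $i$ with $\max(i_0+m,i_1-m)\le i<i_1$ and some unit $\mathbf Y\in\mathcal S_i$, we have $\mathrm{dist}(\mathbf Y\mathbf W_{i,i_1}\boldsymbol\Pi,\mathcal S_{i_1})>\epsilon_1$. The new generator is $\mathbf Y\mathbf W_{i,i_1}$.

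(iii) $i_1=i_*$.

One generator is added for the next phase in cases (i) and (ii). It is available at $i_1$, using (12) in case (ii). There are thus at most $4M^2+1$ phases.

It remains to show that $\mathbf X_{i_1}$ is within $K^C\epsilon_1$ of an available matrix, which becomes the next $\mathbf X$. If $i_1\le i_0+2m$, then $\mathbf X_{i_1}$ is itself available. Suppose therefore that $i_1>i_0+2m$.

*From short intervals to long ones.* For $i<l$, define
$$\boldsymbol\Gamma_{i,l}=\alpha_i\boldsymbol\Pi\mathbf W_{i,l},\qquad\mathbf F_{i,l}=\alpha_i\boldsymbol\Pi\mathbf W_i\widetilde{\mathbf W}_{i+1,l}.$$
Expand $\mathbf W_k=\widetilde{\mathbf W}_k+\alpha_k\boldsymbol\Pi\mathbf W_k$. Grouping terms by the first, respectively the last, use of the second summand gives
$$\boldsymbol\Gamma_{i,l}=\mathbf F_{i,l}+\sum_{i<k<l}\mathbf F_{i,k}\boldsymbol\Gamma_{k,l}, \tag{13}$$
$$\mathbf X_l=\mathbf X_i\widetilde{\mathbf W}_{i,l}+\sum_{i\le k<l}\mathbf Z_k\mathbf F_{k,l}. \tag{14}$$

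Let $\mathcal I=\{i_0+m,\dots,i_1-1\}$. On $\mathcal V^{\mathcal I}$, let $\boldsymbol\Gamma$ and $\mathbf F$ be the strictly upper triangular operators with blocks $\boldsymbol\Gamma_{i,l}\boldsymbol\Pi$ and $\mathbf F_{i,l}\boldsymbol\Pi$. Both have norm at most $K^C$ by (10), and (13) gives
$$(\mathbf I-\mathbf F)(\mathbf I+\boldsymbol\Gamma)=\mathbf I.$$

Measure leaks relative to $\mathcal S=\bigoplus_{i\in\mathcal I}\mathcal S_i$. Since (ii) did not occur before $i_1$, the principal part of $\mathbf I+\boldsymbol\Gamma$ on any $m+1$ consecutive indices has leak at most $K^C\epsilon_1$. By triangularity, its inverse is the corresponding part of $\mathbf I-\mathbf F$.

Proposition 3 thus bounds the leak of every block of $\mathbf F$ with $l-i\le m$ by $K^C\epsilon_1$. The other blocks have norm at most $K^C\epsilon_2$, by (11). Summing over blocks and applying Proposition 3 again, we obtain
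$$\mathrm{leak}(\mathbf I-\mathbf F)\le K^C\epsilon_1,\qquad\mathrm{leak}(\mathbf I+\boldsymbol\Gamma)\le K^C\epsilon_1. \tag{15}$$

Let $\mathbf Z=(\mathbf Z_i)_{i\in\mathcal I}$, and consider the $l$-th component of $\mathbf Z(\mathbf I-\mathbf F)$. For $l\le i_0+2m$, it is within $K^C\epsilon_1$ of $\mathcal S_l$, by (15) and the absence of (i). For larger $l$, it equals $\mathbf X_{i_0+m}\widetilde{\mathbf W}_{i_0+m,l}\boldsymbol\Pi$ by (14), so its norm is at most $K^C\epsilon_2$. Multiplying by $\mathbf I+\boldsymbol\Gamma$ and using (15) gives
$$\mathrm{dist}(\mathbf Z,\mathcal S)\le K^C\epsilon_1. \tag{16}$$

Finally, take $i=i_1-m$. Equations (13) and (14) yield
$$\mathbf X_{i_1}=\mathbf X_i\widetilde{\mathbf W}_{i,i_1}+\sum_{i\le l<i_1}\alpha_l\mathbf Y_l\mathbf W_{l,i_1},\qquad\mathbf Y_l=\mathbf Z_l-\sum_{i\le k<l}\mathbf Z_k\mathbf F_{k,l}\boldsymbol\Pi.$$
The first term has norm at most $K^C\epsilon_2$. By (15) and (16), each $\mathbf Y_l$ is within $K^C\epsilon_1$ of $\mathcal S_l$. Replace it by its orthogonal projection on $\mathcal S_l$. The resulting sum is available by (12), because each $\mathbf W_{l,i_1}$ is a product over a short interval. This completes the phase.

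*Conclusion.* Each phase raises the largest order in use by at most $d_j$, and the two end pieces add $2d_j$. Thus $\mathbf W_J$ is within $K^C\epsilon_1+\epsilon_2(K/\epsilon_1)^C$ of a $(d_{j+1},K^{O(1)})$-sparse matrix. Choose $c_1$, and then $c_2$, to make this error at most $1/K$. ■

### F. Completion of the Proof of Theorem 2

We may assume $K_0\ge2/\eta$. Apply Lemma 4 with $j=n$, $J=[0,T)$ and $K=K_0$. Since $d_n\le d$, on the event (10) we have
$$|x\mathbf W_{[0,T)}s|\le\frac\eta2+K_0^C\sum_{|I|\le d}|x\mathbf B^I_{[0,T)}s|.$$
Outside this event, which has probability at most $\eta/2$ of failing, the left side is at most $1$. The episode meets a schedule $\xi$ with probability at most $\rho_\xi$. Taking expectations and using (3) and (4) proves (1). ■

## VI. Proof of Theorem 3

In all three constructions, the observable state is a clock and the instance contains a uniformly random secret sequence of actions. We compare the instance with a *null model* that does not depend on the secret.

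### A. Six Independent Channels

For $n\ge2$, let $p=n^{-3}/100$, $\ell=100n^4$ and $T=n\ell+1$. The hidden state consists of two triples of signs, initially uniform. Each sign flips independently with probability $p$ per step, so $\det\mathbf P=(1-2p)^{192}\ge1/2$. The actions are $\pm1$.

Stage $i\in\{1,\dots,n\}$ comprises the times $(i-1)\ell,\dots,i\ell$. The first triple is *active* in odd stages and the second in even stages. Before the last step, the reward encodes the following information as a number in $[0,1/(100T)]$:

- at every time, the *syndrome* $(z_1z_2,z_2z_3)$ of each active triple $z$;
- at time $0$, the first sign of the first triple;
- at time $i\ell$, for $0<i<n$, the product of the first signs of the two triples if the action is the $i$-th secret action, and a fair sign otherwise.

At the last step, the agent earns $1$ for guessing the first sign of the active triple, and $0$ otherwise.

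When at most one sign of a triple flips, the change of syndrome identifies it. An agent that knows the secret can therefore track the first sign of the active triple throughout. The optimal value is at least $1-3p^2T-p\ge0.95$.

Each sign is refreshed with probability $2p$ per step. Except with probability $3ne^{-2n}$ per episode, we may thus couple the instance with one in which every stage starts with an independent uniform active triple.

In that model, the stages have independent uniform overall signs $s_1,\dots,s_n$, which are independent of the syndromes and flips. Up to factors determined by the flips, the initial observation, the $n-1$ products and the final target are
$$s_1,\quad s_1s_2,\quad\dots,\quad s_{n-1}s_n,\quad s_n.$$
Any $n$ of these are independent and uniform. Hence, unless the entire secret is played, an episode has the same likelihood as in the null model where all of them are fair signs.

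Consider $N$ training episodes followed by one episode of the returned policy. Under the null model, the secret is played with probability at most $(N+1)2^{1-n}$. The expected value of the returned policy is therefore at most
$$0.51+(N+1)(2^{1-n}+3ne^{-2n}).$$
A successful algorithm attains at least $\frac34\cdot0.85>0.63$. Thus $N+1=\Omega(2^n)$, which proves a). ■

### B. A Singular Monotone Chain

On $\{\pm1\}^3$, define
$$\phi(h)=\frac{h_1}2+\frac{h_2}4+\frac{h_3}8,\qquad u(h)=h_1h_2,\qquad v(h)=h_2h_3.$$
Order the states by $\phi$, start uniformly, and set
$$\mathbf P(h,h')=\tfrac18\big(1+\tfrac12\phi(h)\phi(h')+a\,u(h)v(h')\big). \tag{17}$$
At $a=0$, all entries and all $2\times2$ minors are strictly positive. Fix $a>0$ small enough to preserve this.

Let $T=n+1$ and $|\mathcal A|=2^n$. For $k<n$, the reward is $(1+y_k)/2$, where $y_0=u(H_0)$. For $0<k<n$, we set $y_k=u(H_k)v(H_k)$ under the $k$-th secret action, and let $y_k$ be a fair sign otherwise. At time $n$, the action encodes a guess of $v(H_n)$, and a correct guess earns $1$.

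After step $0$, the filter has density $1+ay_0v$ with respect to the uniform law. The functions $1,u,v,uv,\phi$ are orthogonal. Hence, from a density $1+cv$, the next $y_k$ is a fair sign under every action. The next density is $1+acy_kv$ under the secret action, and $1$ otherwise.

An episode therefore has its null likelihood, with all rewards fair coins, unless the entire secret is played. A policy that plays the secret with probability $z$ has value at most $T/2+za^n/2$, and the optimum is $T/2+a^n/2$.

For $\varepsilon=a^n/4$, success requires $z\ge1/2$. A given policy achieves this for at most two secrets. After $N$ episodes, the success probability is thus at most $(N+2)2^{-n(n-1)}$, which proves b). ■

### C. Hidden States That Affect the Transitions

Add eight states with $u=v=0$ and new, distinct values of $\phi$ in $(-1,1)$ that sum to zero. Use (17) with $1/16$ in place of $1/8$. Choose $a$ so small that all entries and $2\times2$ minors remain positive. The principal block on the original states is $\frac12\mathbf P_8$, where $\mathbf P_8$ is the matrix (17).

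Among matrices with this block and unit row sums, the determinant is not identically zero, as shown by
$$\begin{pmatrix}\frac12\mathbf P_8&\frac12\mathbf I\\ \mathbf I&0\end{pmatrix}.$$
A small perturbation outside the block therefore makes our matrix nonsingular. It stays positive and monotone, so it satisfies both parts of Assumption 2 for some fixed $\kappa$.

Start uniformly on the original states, and use the rewards of Section VI-B there. In a new hidden state, the reward is zero and the observable state moves to an absorbing state with zero reward.

Each hidden transition stays among the original states with probability $1/2$, independently of the past. Conditionally on staying, the chain follows $\mathbf P_8$. The preceding argument applies with $\varepsilon=(a/2)^n/4$, where $z$ is now the probability of playing the secret given that the chain stays. This proves c). ■

## VII. Conclusion

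An independent hidden chain does not have to be identified in order to be exploited. For a fixed number of hidden states, and for monotone or regenerating chains under a determinant condition, boundedly many rewards at a time determine the outcome of every policy. A near-optimal history-dependent policy can then be learned from polynomially many episodes. The lower bounds show that independence, the determinant condition and some structure on the chain are each needed.

Assumption 2 is sufficient, and we do not claim that it characterizes the learnable chains. Such a characterization remains open, as do sharp exponents and an efficient implementation of the fitting step.
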